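\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,paralist,natbib}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Oo}{\mathcal{O}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\Ww}{\mathcal{W}}
\newcommand{\Aa}{\mathcal{A}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}

\title{Conditional Linear Regression from a Single Term}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
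A linear rule that predicts poorly over a whole population may predict well on
one segment of it. Conditional linear regression asks for such a segment,
described by a $k$-DNF, together with the rule. Calderon, Juba, Li, Li and Ruan
gave a polynomial-time algorithm for this task using semidefinite programming,
outlier removal and repeated clustering. We give a short, elementary proof of
their theorem that uses none of these. The main observation is that a rule
fitted to the most probable term of the unknown condition already fits all of
its other terms. The proof also gives better bounds on the loss and the number
of examples, under weaker assumptions.
\end{abstract}

\section{Introduction}

Linear regression predicts a target variable by a weighted sum of other
variables. Sometimes no choice of weights works for most of the data, although
one works very well on a part of the data that has a simple description. In
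conditional linear regression we look for the description and the weights
together, knowing neither at the start.

For example, suppose that a utility wants to predict the energy use of
buildings from their floor area and the outdoor temperature. A linear rule might
fail for buildings in general and yet succeed for those that are ``residential
and electrically heated, or commercial and recently built.'' This condition has
two terms. We could find the rule by running a separate regression on every
possible term, provided that a rule learned on one of the two terms carries over
to the other. We show that, under the assumptions of \citet{cjllr}, the rule
learned on the larger term always does.

\subsection{Our contributions}

The main theorem of \citet[Theorem~2.3]{cjllr} concerns a $t$-term condition of
probability at least $\mu$, on which some rule has loss $\epsilon$, and whose
terms have similar covariances. From $N$ examples it finds a condition of
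probability $(1-\gamma)\mu$ and a rule of loss
$\Oo(t\log(\mu N)(\epsilon+\gamma))$. We give a proof that
\begin{compactitem}
\item \emph{uses only gradient descent and greedy covering, and quotes only
Bernstein's inequality,}
\item \emph{lowers the factor $t\log(\mu N)$ to $t\log(2/\gamma)$, using fewer
examples,} and
\item \emph{drops the subgaussian assumption and relaxes the covariance
assumption.}
\end{compactitem}
The printed statement of their theorem differs from their analysis in two
places: whether a regularizer counts toward $\epsilon$, and whether a hypothesis
has $\log(1/\mu)$ or $\log(2/\mu)$. We follow their analysis in both. This is
forced, since we show in Section~\ref{sec:nec} that either printed wording, taken
literally, implies $\mathrm{NP}=\mathrm{RP}$. The proof itself is in
Sections~\ref{sec:single} and~\ref{sec:dnf}.

\subsection{Related Work}

The task is due to \citet{juba17}. That paper and \citet{hjlw19} solve it for
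sparse rules by listing candidate rules and then seeking a condition for each.
\citet{cjllr} follow the same plan for dense rules, and so do we. They build
their list by adapting the list-learning algorithm of \citet{csv17}. This
involves a trace-regularized semidefinite program, a reweighting of outliers,
and rounds of padded decompositions that halve the radius of the parameter
space. The result is a list of $\Oo(1/\mu)$ vectors, one of which is near the
optimal parameters. The main theorem needs less: a list of polynomial length,
containing a vector of small loss. Asking only for this is what shortens the
proof. We also avoid their duplication of points, deletion of small terms,
ratio-objective set cover and Rademacher bound.

Later, \citet{jl21} replaced the covariance assumption by noise and moment
assumptions, including certifiable hypercontractivity. They use a degree-12
sum-of-squares relaxation, and their hypotheses are incomparable with ours. In
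list-decodable regression from batches \citep{djks22,dkklp25}, the difficulty is
that a batch is too small to be fitted alone. It is folklore that a large batch
can be fitted alone, and a term with non-negligible probability is such a batch.

Our tools are all known. Discarding costly terms and covering greedily with the
rest is the method of \citet{jlm18}, which \citet{hjlw19} applied to regression
losses. The greedy bound is that of \citet{nwf78}, and the union bound over short
formulas follows \citet{haussler88}. The analysis of gradient descent is that of
\citet{clw96} and \citet{sst10}. Comparing squared losses through covariance
matrices is a standard device for covariate shift. What we add is
Lemma~\ref{lem:transfer}, which makes this comparison against the most probable
term, and the observation that it can replace list-learning altogether.

\section{Preliminaries and Definitions}\label{sec:prelim}

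Examples $(\bx,\by,z)$ are drawn independently from a distribution $D$. Here
$\bx\in\{0,1\}^n$, the vector $\by$ lies in the ball $\mathcal{B}\subset\R^d$ of
radius $B$, and $z\in\R$ is the label. Parameter vectors $\bw$ lie in the ball
$\Hh\subset\R^d$ of radius $r$. Both balls are centered at the origin, and
$\|\cdot\|$ is the Euclidean norm. A \emph{term} is a conjunction of between one
and $k$ literals over $\bx$, where $k$ is a constant, and $m=\Oo(n^k)$ is the
number of terms. A \emph{$t$-term $k$-DNF} is a disjunction of at most $t$ terms.
We treat a DNF as a $\{0,1\}$-valued function, an event, or a set of terms, as
convenient.

\begin{definition}[Conditional Linear Regression]
Given examples from $D$ and a target probability $\mu$, find a $k$-DNF $\bc$ of
probability about $\mu$ or more, and a vector $\bw$, for which
$\Ex[(\langle\bw,\by\rangle-z)^2\mid\bc]$ is small.
\end{definition}

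We work with the squared error and an optional regularizer of weight
$\lambda\ge0$:
\[
f(\bw)=(\langle\bw,\by\rangle-z)^2+\frac{\lambda}{2}\|\bw\|^2 .
\]
Let $Z$ be the supremum of $|z|$ over the possible labels, and let
$M\ge(rB+Z)^2+\lambda r^2/2$ be given, so that $0\le f\le M$ on $\Hh$. We will
see that the Lipschitz assumption of \citet{cjllr} supplies such an $M$.

Write $\bc^*$ for the unknown ideal condition, omitting any terms of probability
zero, and put $\Sigma_{\bc}=\Ex[\by\by^\top\mid\bc]$. The heterogeneity of
$\bc^*$, called $S_{\frac{\gamma}{t}0}$ by \citet{cjllr}, is
\[
S=\max_{\bc\subseteq\bc^*:\ \Pr[\bc\mid\bc^*]\ge\gamma/t}\
\frac{1}{\sqrt{|\bc|}}\Big\|\big[\Sigma_T-\Sigma_{\bc^*}\big]_{T\in\bc}\Big\|_{op},
\]
where the brackets denote a matrix with one block for each term. The expected
loss on a term $T$ is \emph{$\kappa$-strongly convex} if its Hessian satisfies
$2\Sigma_T+\lambda I\succeq\kappa I$. This always holds when $\lambda=\kappa$, and
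it holds with $\lambda=0$ when the data supply the curvature. We will prove:

\begin{theorem}[Conditional $\ell_2$-Linear Regression]\label{thm:main}
Let $\delta,\gamma\in(0,1)$ and $\mu,\kappa>0$. Suppose that a $t$-term $k$-DNF
$\bc^*$ and a vector $\bw^*\in\Hh$ satisfy
\begin{compactenum}[(1)]
\item $\Ex[f(\bw^*)\mid\bc^*]\le\epsilon$,
\item $\Pr[\bc^*]\ge\mu$, and
\item the expected loss on each term of $\bc^*$ is $\kappa$-strongly convex.
\end{compactenum}
Put $\rho=1+6S/\kappa$ and $s=\lceil t\ln(4/\gamma)\rceil$. From
$N=\Oo\big(\frac{s}{\mu\gamma}(M+\frac1\gamma)\log\frac m\delta\big)$ examples, in
time polynomial in $m$, $d$ and $N$, we can find an $s$-term $k$-DNF $\hat\bc$ and
$\hat\bw\in\Hh$ such that, with probability at least $1-\delta$,
\[
\Ex[f(\hat\bw)\mid\hat\bc]\le200\rho s(\epsilon+\gamma)
\qquad\text{and}\qquad
\Pr[\hat\bc]\ge(1-\gamma)\mu .
\]
The algorithm does not need to know $\epsilon$, $S$ or $\Pr[\bc^*]$.
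\end{theorem}

The theorem of Calderon et al.\ is a special case. As usual in a sample bound of
its form, $B$, $\sigma$ and $L$ are upper bounds taken to be at least $1$.

\begin{corollary}[Theorem 2.3 of \citealp{cjllr}]\label{cor:source}
Assume (1)--(3). Assume also that the residuals of $\bw^*$ on $\bc^*$ are
$\sigma$-subgaussian, that $f$ is $L$-Lipschitz on $\Hh$ for all
$\by\in\mathcal{B}$ and all possible labels, and that
$\kappa\ge\Omega(tS\log(2/\mu)/\sqrt\mu)$. Then from
$N=\Oo\big(\frac{B^6d^3\sigma^2L^2t^2}{\mu\gamma^4}\log\frac m\delta\big)$ examples
we can find, in polynomial time, a $k$-DNF $\hat\bc$ and a vector $\hat\bw$ such
that, with probability at least $1-\delta$,
\[
\Ex[(\langle\hat\bw,\by\rangle-z)^2\mid\hat\bc]\le
\Oo(t\log(\mu N)(\epsilon+\gamma))
\qquad\text{and}\qquad
\Pr[\hat\bc]\ge(1-\gamma)\mu .
\]
\end{corollary}

\begin{proof}
Take a unit vector $\be$, and let $\bw=r\be$ and $\by=\pm B\be$, with sign opposite
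to that of $z$. There $\|\nabla f\|=2B(rB+|z|)+\lambda r$. So
$L\ge2B(rB+Z)+\lambda r$, and squaring gives $L^2/(4B^2)\ge(rB+Z)^2+\lambda r^2$.
We may therefore use $M=L^2$ in Theorem~\ref{thm:main}. Since $s=\Oo(t/\gamma)$, it
suffices to take $N=\Theta\big(\frac{L^2t}{\mu\gamma^3}\log\frac m\delta\big)$, and
then $s=\Oo(t\log(\mu N))$. Finally, the bound on $\kappa$ gives $\rho=\Oo(1)$, and
the squared error is at most $f$.
\end{proof}

We can now specify the two places where we follow the analysis of \citet{cjllr}
over their printed statement. First, (1) and (3) refer to the same loss, as they
do in their Definition~3.1, Theorem~4.3 and Section~5. The printed statement
includes the regularizer in the convexity hypothesis but not in (1). If only the
squared error of $\bw^*$ is bounded by $\epsilon$, the corollary applies with
$\epsilon+\frac\lambda2\|\bw^*\|^2$ in place of $\epsilon$. This changes nothing
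when $\lambda=0$, or more generally when $\lambda\|\bw^*\|^2=\Oo(\epsilon+\gamma)$.
Otherwise it is the cost of regularization that they warn of just before their
theorem. Second, we write $\log(2/\mu)$, as in their Lemma~4.8. The printed
$\log(1/\mu)$ is the same up to a constant unless $\mu\to1$.

\section{Regression on a Single Term}\label{sec:single}

In this section we find a list of vectors, one of which does well on every term
of $\bc^*$. We first show that it is enough to do well on one term, and then fit
each term separately.

\subsection{Loss Functions}

For a term or DNF $\bc$, define its \emph{probability} and its \emph{cost} by
\[
P(\bc)=\Pr[\bc(\bx)=1],\qquad F_{\bc}(\bw)=\Ex[\bc(\bx)f(\bw)] .
\]
The conditional loss is then $F_{\bc}(\bw)/P(\bc)$. Put $p=P(\bc^*)\ge\mu$ and
$\Delta=(\epsilon+\gamma)p$. Since $f\ge0$, however the terms overlap we have
\begin{equation}\label{eq:star}
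F_T(\bw^*)\le F_{\bc^*}(\bw^*)\le\epsilon p\le\Delta
\qquad\text{for every }T\in\bc^* .
\end{equation}
Let $T_0$ be a term of $\bc^*$ with the largest probability.

\subsection{A Bound on the Cost of Every Term}

\begin{lemma}\label{lem:transfer}
If $F_{T_0}(\bw)\le4\Delta$, then $F_T(\bw)\le16\rho\Delta$ for every $T\in\bc^*$.
\end{lemma}

\begin{proof}
Since $\Pr[T_0\mid\bc^*]\ge1/t$, the set $\{T_0,T\}$ takes part in the maximum
defining $S$. A block has no larger norm than the whole matrix, so $\Sigma_T$ and
$\Sigma_{T_0}$ are both within $\sqrt2S$ of $\Sigma_{\bc^*}$. Thus
$\|\Sigma_T-\Sigma_{T_0}\|_{op}\le3S$. Write $A_T=\Sigma_T+\frac\lambda2I$. Strong
convexity says that $A_{T_0}\succeq\frac\kappa2I$, so
$A_T\preceq A_{T_0}+3SI\preceq\rho A_{T_0}$. As $P(T)\le P(T_0)$, the norms
$\|\bu\|_T=(P(T)\,\bu^\top A_T\bu)^{1/2}$ satisfy
\[
\|\bu\|_T\le\sqrt\rho\,\|\bu\|_{T_0}.
\]
Now $\sqrt{F_T(\bw)}$ is the $L^2$ norm of the random vector
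$T(\bx)\big(\langle\bw,\by\rangle-z,\ \sqrt{\lambda/2}\,\bw\big)$, and
$\|\bw-\bw^*\|_T$ is the $L^2$ distance between this vector and the one for
$\bw^*$. By the triangle inequality, first for $T$ and then for $T_0$, and by
\eqref{eq:star},
\begin{align*}
\sqrt{F_T(\bw)}
&\le\sqrt{F_T(\bw^*)}+\sqrt\rho\,\|\bw-\bw^*\|_{T_0}\\
&\le\sqrt{F_T(\bw^*)}+\sqrt\rho\Big(\sqrt{F_{T_0}(\bw)}+\sqrt{F_{T_0}(\bw^*)}\Big)
\le4\sqrt{\rho\Delta}.\qedhere
\end{align*}
\end{proof}

\subsection{List-regression Algorithm}

We do not know $T_0$, so Algorithm~\ref{alg:list} runs stochastic gradient descent
on every term. Below, $f^{(i)}$ is the loss on the $i$th example, and
\[
\beta=4B^2+2\lambda,\qquad q=\lceil2M/(\gamma\mu)\rceil,\qquad
R=\lceil\log_2(2/\delta)\rceil .
\]

\begin{algorithm}[ht]
\caption{Fitting each term}\label{alg:list}
\begin{algorithmic}
\STATE \textbf{Output:} a list $\Ww\subset\Hh$ of $mR$ vectors.
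\FOR{each of $R$ rounds}
\STATE Draw $q$ fresh examples.
\FOR{each term $T$}
\STATE Let $g_i=T(\bx^{(i)})f^{(i)}$ and $\bw_1=0$.
\STATE For $i=1,\dots,q$, let $\bw_{i+1}$ be the projection of
$\bw_i-\frac1\beta\nabla g_i(\bw_i)$ onto $\Hh$.
\STATE Add $\bar\bw=\frac1q\sum_{i=1}^q\bw_i$ to $\Ww$.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:list}
With probability at least $1-\delta/2$, some $\bw\in\Ww$ has
$F_{T_0}(\bw)\le4\Delta$.
\end{lemma}

\begin{proof}
Consider the term $T_0$ in one round. By Cauchy--Schwarz,
\[
\|\nabla f(\bw)\|^2\le\big(2B|\langle\bw,\by\rangle-z|+\lambda\|\bw\|\big)^2
\le\beta f(\bw),
\]
so also $\|\nabla g_i\|^2\le\beta g_i$. Projection does not increase the distance
to $\bw^*$, and $g_i$ is convex, so
\begin{align*}
\|\bw_{i+1}-\bw^*\|^2-\|\bw_i-\bw^*\|^2
&\le-\tfrac2\beta\langle\nabla g_i(\bw_i),\bw_i-\bw^*\rangle
+\tfrac1{\beta^2}\|\nabla g_i(\bw_i)\|^2\\
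&\le\tfrac1\beta\big(2g_i(\bw^*)-g_i(\bw_i)\big).
\end{align*}
Summing gives $\sum_ig_i(\bw_i)\le2\sum_ig_i(\bw^*)+\beta r^2$, where
$\beta r^2\le4M$. The $i$th example is independent of $\bw_i$, so
$\Ex g_i(\bw_i)=\Ex F_{T_0}(\bw_i)$. By the convexity of $F_{T_0}$ and
\eqref{eq:star},
\[
\Ex F_{T_0}(\bar\bw)\le2F_{T_0}(\bw^*)+4M/q\le2\epsilon p+2\gamma\mu\le2\Delta .
\]
By Markov's inequality, each round succeeds with probability at least $1/2$. The
rounds are independent, so they all fail with probability at most
$2^{-R}\le\delta/2$.
\end{proof}

\section{Obtaining a $k$-DNF Condition}\label{sec:dnf}

It remains to choose a vector from $\Ww$ and a condition for it. We draw
\[
N'=\Big\lceil\frac{48}{\mu\gamma}\Big(M+\frac1\gamma\Big)
\ln\frac{4m^s(mR+1)}{\delta}\Big\rceil
\]
fresh examples, and write $\hat P$ and $\hat F$ for the empirical versions of $P$
and $F$ on them.

\subsection{Greedy Set-Cover}

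Lemma~\ref{lem:transfer} gives one bound on the cost of all of the terms of
$\bc^*$. We can therefore discard the terms that cost more than a threshold, and
ignore costs while covering. Algorithm~\ref{alg:cover} tries every threshold.

\begin{algorithm}[ht]
\caption{Choosing the condition}\label{alg:cover}
\begin{algorithmic}
\STATE \textbf{Input:} the list $\Ww$ and $N'$ examples.
\FOR{each $\bw\in\Ww$ and each term $U$}
\STATE Let $\Aa=\{T:\hat F_T(\bw)\le\hat F_U(\bw)\}$, and let $\bc$ be the empty
disjunction.
\STATE Repeat $s$ times: replace $\bc$ by $\bc\vee T$, where $T\in\Aa$ maximizes
$\hat P(\bc\vee T)$.
\STATE Keep the pair $(\bc,\bw)$ if $\hat P(\bc)\ge(1-\gamma/2)\mu$.
\ENDFOR
\STATE \textbf{Return} a kept pair minimizing $\hat F_{\bc}(\bw)/\hat P(\bc)$, or
fail if there is none.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:greedy}
If $\Aa$ contains every term of $\bc^*$, then after $s$ steps
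$\hat P(\bc)\ge(1-\gamma/4)\hat P(\bc^*)$.
\end{lemma}

\begin{proof}
Let $G=\hat P(\bc^*)-\hat P(\bc)$ before a step. Adding all of the terms of
$\bc^*$ would increase $\hat P(\bc)$ by at least $G$, so one of them increases it
by at least $G/t$. The gap after the step is thus at most $(1-1/t)G$. After $s$
steps it is at most $e^{-s/t}\hat P(\bc^*)\le\frac\gamma4\hat P(\bc^*)$.
\end{proof}

\subsection{Generalization Bound}

The list is fixed before the new examples are drawn, so a finite union bound
suffices.

\begin{lemma}\label{lem:gen}
With probability at least $1-\delta/2$, every $s$-term $k$-DNF $\bc$ and every
$\bw\in\Ww$ satisfy
\begin{align}
|\hat P(\bc)-P(\bc)|&\le\tfrac\gamma4\max\{P(\bc),\mu\},\label{eq:P}\\
|\hat F_{\bc}(\bw)-F_{\bc}(\bw)|&\le\tfrac12\max\{F_{\bc}(\bw),\gamma\mu\}.
\label{eq:F}
\end{align}
\end{lemma}

\begin{proof}
By Bernstein's inequality \citep[Chapter~2]{blm13}, an average of $N'$ i.i.d.\
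variables in $[0,K]$ with mean $\nu$ differs from $\nu$ by more than $\tau$ with
probability at most $2\exp\big(-N'\tau^2/(2K\nu+2K\tau/3)\big)$. When
$\tau=\theta\max\{\nu,a\}$ with $0<\theta\le1$, this is at most
$2\exp(-N'\theta^2a/(3K))$. Use $(K,\theta,a)=(1,\gamma/4,\mu)$ for \eqref{eq:P}
and $(M,1/2,\gamma\mu)$ for \eqref{eq:F}. There are at most $m^s$ nonempty
formulas, and so at most $m^s(mR+1)$ inequalities. By the choice of $N'$, each
fails with probability at most $\delta/(2m^s(mR+1))$.
\end{proof}

\subsection{Proof of the Main Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We run Algorithms~\ref{alg:list} and~\ref{alg:cover}. They use $N=Rq+N'$
examples, which is within the stated bound. They make $mR$ runs of gradient
descent and $m^2R$ greedy runs, which take polynomial time. With probability at
least $1-\delta$ the conclusions of Lemmas~\ref{lem:list} and~\ref{lem:gen} both
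hold, and we assume that they do.

\emph{A good pair is kept.} By Lemmas~\ref{lem:list} and~\ref{lem:transfer}, some
$\bw\in\Ww$ has $F_T(\bw)\le16\rho\Delta$ for all $T\in\bc^*$. Since
$\gamma\mu\le\Delta$, \eqref{eq:F} gives $\hat F_T(\bw)\le24\rho\Delta$ for these
terms. Let $U$ be the term of $\bc^*$ with the largest $\hat F_U(\bw)$, and let
$\bc$ be the formula built for $\bw$ and $U$. Then $\Aa\supseteq\bc^*$, so
Lemma~\ref{lem:greedy} and \eqref{eq:P} give
\[
\hat P(\bc)\ge(1-\gamma/4)^2p\ge(1-\gamma/2)p ,
\]
and $(\bc,\bw)$ is kept. The cost of a DNF is at most the sum of the costs of its
terms, so
\[
\frac{\hat F_{\bc}(\bw)}{\hat P(\bc)}\le\frac{24\rho s\Delta}{p/2}
=48\rho s(\epsilon+\gamma).
\]

\emph{The returned pair is good.} The returned pair $(\hat\bc,\hat\bw)$ has no
larger a ratio, and $\hat P(\hat\bc)\ge(1-\gamma/2)\mu\ge\mu/2$. By \eqref{eq:P},
either $P(\hat\bc)\ge\mu$ and $\hat P(\hat\bc)\le\frac54P(\hat\bc)$, or else
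$P(\hat\bc)\ge\hat P(\hat\bc)-\gamma\mu/4$. In both cases
$P(\hat\bc)\ge(1-\gamma)\mu$ and $P(\hat\bc)\ge\hat P(\hat\bc)/2$. By \eqref{eq:F},
$F_{\hat\bc}(\hat\bw)\le2\hat F_{\hat\bc}(\hat\bw)+\gamma\mu$. Therefore
\[
\Ex[f(\hat\bw)\mid\hat\bc]
\le\frac{2\hat F_{\hat\bc}(\hat\bw)+\gamma\mu}{\hat P(\hat\bc)/2}
\le192\rho s(\epsilon+\gamma)+4\gamma\le200\rho s(\epsilon+\gamma).\qedhere
\]
\end{proof}

\section{Discussion of the Hypotheses}\label{sec:nec}

The proof is complete. We now show that neither of the two readings adopted in
Section~\ref{sec:prelim} can be avoided. The reduction is in the style of those for
finding a large feasible subsystem of linear equations \citep{ak95}.

\begin{proposition}
Unless $\mathrm{NP}=\mathrm{RP}$, Corollary~\ref{cor:source} with $\lambda=\kappa$
becomes false, even for $k=1$, if either
\begin{compactenum}[(a)]
\item hypothesis (1) is imposed only on the squared error, or
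\item $\log(2/\mu)$ is replaced by $\log(1/\mu)$.
\end{compactenum}
\end{proposition}

\begin{proof}
Given triples from $\{1,\dots,d\}$, it is NP-complete to decide whether some
$\bw\in\{0,1\}^d$ sums to exactly $1$ on every triple \citep{schaefer78}. For each
coordinate $v$, form a group of two equations, $w_v=0$ and $w_v=1$. For each
triple, form a group consisting of the equation that its sum is $1$. Say there
are $t$ groups and $n$ equations $\langle\ba_j,\bw\rangle=b_j$, with $n$ large.

Put $\gamma=n^{-5}$, $\mu=1-\gamma$ and $\delta=1/3$, and define $D$ as follows.
With probability $1-\gamma$, let $\bx$ be the indicator vector of a uniformly random
group, and let $(\by,z)=(0,0)$. Otherwise choose $j$ uniformly, let $\bx$ be the
basis vector $\be_j$, and let $(\by,z)=n^3(\ba_j,b_j)$. Then for all $\bc$ and $\bw$,
\begin{equation}\label{eq:hard}
\Ex\big[\bc(\bx)(\langle\bw,\by\rangle-z)^2\big]
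=\sum_{j:\,\bc(\be_j)=1}(\langle\ba_j,\bw\rangle-b_j)^2 .
\end{equation}

Suppose that $\bw^*$ is a solution, and let $\bc^*$ be the disjunction of the $x_j$
for the $t$ equations that it satisfies. Then $\Pr[\bc^*]\ge\mu$, and the residuals
vanish on $\bc^*$. Each term has probability at least $1/(2t)$ and
$\|\ba_j\|^2\le3$, so $S=\Oo(n)$. The hypotheses in case (a) thus hold with
$\kappa=\Theta(n^2)$ and $\epsilon=0$. Since $\log(1/\mu)=\Oo(n^{-5})$, those in case
(b) hold with $\kappa=\Theta(n^{-3})$ and $\epsilon=\kappa d/2=\Oo(n^{-2})$. In both
cases we may take $\sigma=1$, and $B$, $r$, $L$ and $N$ are polynomial in $n$. So in
polynomial time, with probability at least $2/3$, we would obtain $\hat\bc$ of
probability at least $1-2\gamma$ and $\hat\bw$ with conditional squared error
$\Oo(\frac{\log n}{n})<\frac1{16}$.

By \eqref{eq:hard}, $\hat\bw$ has error less than $1/4$ in every equation $j$ with
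$\hat\bc(\be_j)=1$. A negative literal would accept both equations for some
coordinate, so $\hat\bc$ has only positive literals. Each group is drawn with
probability more than $2\gamma$, so $\hat\bc$ contains a literal from every group.
Rounding $\hat\bw$ therefore gives a vector in $\{0,1\}^d$ whose sum on each triple
differs from $1$ by less than $3/4+1/4$. This vector is a solution, and we can
check that it is.
\end{proof}

Some control of the labels outside $\bc^*$ is needed as well. We obtained it from
the Lipschitz assumption, and \citet[Lemma~5.3]{cjllr} also use bounded labels.
Without it, a term could have an enormous label with a probability too small to
observe, and no algorithm could tell that term from one with zero loss.

\section{Directions for future work}

The factor $t$ enters our loss bound only when we bound the cost of a DNF by the
sum of the costs of its terms. It would be interesting to know how far a
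polynomial-time algorithm can reduce it.

Strong convexity and the quantity $S$ are used only to show that
$P(T)A_T\preceq\rho P(T_0)A_{T_0}$ for all $T\in\bc^*$. The proof therefore applies
whenever one term of $\bc^*$ dominates the others in this sense, even if their
covariances are far apart. Section~\ref{sec:nec} shows that some assumption is
needed. A natural question is whether there is a tractable one that covers both
this case and the distributions of \citet{jl21}.

\end{document}
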